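# Going in Circles: Cycle Lengths Determine the Minimax Regret of Dueling Bandits with Sleeping Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaillard, Saha and Dan introduced a dueling bandit model in which *pairs* of arms may be unavailable, and each played arm is judged against its best available opponent. We ask how the minimax regret depends on the graph of pairs that can be offered. We show that its exponent depends only on the lengths of the cycles of this graph. Up to logarithmic factors, the regret is $T^{2/3}$ if some cycle has length $7$ or at least $9$, it is $\sqrt T$ if no cycle is longer than $4$, and it is $T^{4/7}$ otherwise. If every available arm may also duel itself, the rate is $\sqrt T$, $T^{16/31}$, $T^{8/15}$ or $T^{4/7}$, according to the length of the longest cycle. In particular, no algorithm satisfies the $O(\sqrt T)$ bound previously stated for this model. One polynomial-time algorithm attains all five rates without knowing the graph. It also has $\tilde O(K\sqrt T)$ regret with $K$ arms in the two applications that motivated the model.

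## 1 Introduction

In dueling bandits (DB), a learner repeatedly selects two of $K$ arms and observes which one wins a noisy comparison [1]. Many applications rule out some comparisons. A recommender should not show one item twice, and two competing advertisements may not be allowed on the same page.

Gaillard, Saha and Dan [2, Sec. 4] model this by letting an adversary reveal a set of available pairs in each round. Their *internal sleeping DB regret* compares each of the two played arms with its best available opponent. For totally ordered arms, they state the bound $2K^2\sqrt{2TK\log K}$, whatever the available pairs are [2, Thm. 5].

The available pairs form a graph, so it is natural to ask: **which graphs make learning hard, and how hard?** Our contributions are as follows.

- **A Classification by Cycle Lengths.** For every connected graph of pairs that may be offered, we determine the minimax regret up to logarithmic factors, with and without self-duels (Thm. 1). The exponents that occur are $\frac12,\frac{16}{31},\frac8{15},\frac47$ and $\frac23$.

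- **Lower Bounds.** The hard instances use a single cycle that never changes (Sec. 3). Five arms suffice to rule out $\sqrt T$ regret, and seven force $T^{2/3}$. Thus Thm. 5 of [2] is false as stated, and Rem. 1 locates the gap in its proof.

- **One Efficient Algorithm.** Cycle-IDS has regret $\tilde O(m^{1-\alpha}T^\alpha)$, where $\alpha$ is the exponent in the classification and $m$ bounds the number of distinct pairs offered. It does not need to know $\alpha$. The power of $m$ is also optimal (Sec. 4).

- **Implications for the Motivating Examples.** The same algorithm has regret $\tilde O(K\sqrt T)$ for non-repeating arms and for duels across categories. For Plackett–Luce preferences with bounded score ratios, it recovers the $\sqrt T$ rate on every graph (Sec. 5).

**Related Works.** Saha and Gaillard [3] introduced sleeping DB in the case where all pairs of available arms can be played. The model with sleeping pairs is from [2], and we know of no other analysis of it. Schwarz et al. [4] study the multi-armed version of sleeping internal regret in games. Di Castro, Gentile and Mannor [5] consider comparisons along the edges of a graph, but their goal is to identify a global maximum of node values.

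Finite partial monitoring and feedback graphs have only two nontrivial sublinear rates, $\sqrt T$ and $T^{2/3}$ [6, 7]. The closest precedent for our intermediate rates is due to Lattimore [8], who constructed a finite game with exponent $4/7$ under Rustichini's regret. The exponents $1/(2-2^{-h})$ also arise in batched bandits [9], where they come from limited adaptivity. Our learner is fully adaptive.

Our algorithm borrows two ideas. Minimizing a ratio of regret to information is information-directed sampling (IDS) [10], and we use a deterministic variant in the spirit of [11]. Choosing an opponent by an upper confidence bound comes from RUCB [12].

## 2 Problem Formulation

**Preferences.** Arm $i$ beats arm $j$ with probability $\frac12+\Delta(i,j)$. For an ordering $\sigma$ of the arms, let $\mathcal D_\sigma$ be the set of skew-symmetric matrices with entries in $[-\frac12,\frac12]$ such that
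$$\Delta(i,k)\ge\Delta(j,k)\qquad\text{for all } i\succ_\sigma j\text{ and all }k .$$
A matrix is *admissible* if it lies in some $\mathcal D_\sigma$. This is the total ordering assumption of [2], also known as strong stochastic transitivity. The learner knows only that $\Delta$ is admissible.

**Protocol.** In round $t$, a possibly adaptive adversary reveals a nonempty set $A_t$ of unordered pairs. We view it as a graph, in which a self-duel $\{i,i\}$ is a *loop*. Let $A_t(i)=\{k:\{i,k\}\in A_t\}$, and let $S_t=\{i:A_t(i)\neq\emptyset\}$ be the set of available arms. The learner plays a pair of $A_t$ and observes the outcome of an independent duel.

**Performance.** For a graph $A$, let $g(i)=\max_{k\in A(i)}\Delta(k,i)$. The regret of a pair is
$$r_\Delta(\{i,j\})=\frac{g(i)+g(j)}2=\frac{g(i)-\Delta(j,i)}2+\frac{g(j)-\Delta(i,j)}2\in\big[0,\tfrac12\big]. \tag{1}$$
The internal sleeping DB regret $R_T$ of [2] is the sum of (1) over the played pairs, with $A=A_t$ in round $t$.

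We use three elementary facts about a matrix $\Delta\in\mathcal D_\sigma$.

- **(F1)** If $\Delta(i,k)>\Delta(j,k)$ for some $k$, then $i\succ_\sigma j$. In particular, $\Delta(i,j)>0$ implies $i\succ_\sigma j$.
- **(F2)** The maximum in $g(i)$ is attained by the $\sigma$-best arm of $A(i)$. Hence $r_\Delta$ is linear in $\Delta$ on the convex set $\mathcal D_\sigma$. The best available arm and its best opponent form a pair with zero regret.
- **(F3)** An odd nondecreasing map of $[-\frac12,\frac12]$ into itself, applied entrywise, preserves $\mathcal D_\sigma$.

### 2.1 Main Result

Let $G$ be a simple graph on $[K]$. Let $\mathfrak R_T(G)$ be the minimax expected regret when every non-loop pair offered must be an edge of $G$. Let $\mathfrak R^\circ_T(G)$ be the same quantity when, in addition, every available arm has its loop. Cycles have length at least $3$ and need not be induced. Define:

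| Cycle length $n$ | $3,4$ | $5,6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|
| $\alpha(n)$ | $1/2$ | $4/7$ | $2/3$ | $4/7$ | $2/3$ |
| $\alpha^\circ(n)$ | $1/2$ | $16/31$ | $8/15$ | $8/15$ | $4/7$ |

**Theorem 1.** *Let $G$ be connected, with $K\ge3$. Let $\alpha(G)$ and $\alpha^\circ(G)$ be the maxima of $\alpha(n)$ and $\alpha^\circ(n)$ over the lengths $n$ of the cycles of $G$, or $1/2$ if $G$ is a tree. Then*
$$\mathfrak R_T(G)=\tilde\Theta\big(T^{\alpha(G)}\big),\qquad \mathfrak R^\circ_T(G)=\tilde\Theta\big(T^{\alpha^\circ(G)}\big),$$
*where $\tilde\Theta$ hides powers of $\log T$ and constants depending on $G$.*

The lower bounds are in Sec. 3 and the upper bounds in Sec. 4.

**Remark 1 (The earlier bound).** Thm. 5 of [2] is proved by applying a multi-armed guarantee [2, Thm. 4] to the learner that selects the first arm $i_t$. That guarantee requires the loss vector to be fixed before $i_t$ is drawn. But the losses depend on the second arm $j_t$, which is drawn afterwards from $A_t(i_t)$. This issue does not affect the multi-armed results of [2], or the case $A_t=S_t\times S_t$.

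## 3 Ladders: The Source of Hardness

Write $C_n$ for the cycle on arms $1,\dots,n$, and $C_n^\circ$ for the same cycle with all loops.

The following informal example explains the exponent $4/7$. On $C_9^\circ$, let arms $3,6,9$ be clearly beaten by their successors. Arms $2,5,8$ might be beaten by their successors by a margin $\delta$, and arms $1,4,7$ by a margin $\varepsilon\ll\delta$.

A learner with regret budget $R$ can afford about $R$ duels involving the first group, too few to detect $\delta=R^{-1/2}$. It can therefore afford only $R/\delta$ duels involving the second group, too few to detect $\varepsilon=R^{-3/4}$. So even the third group is unsafe, and $R\gtrsim\varepsilon T$ gives $R\gtrsim T^{4/7}$.

Whether such a chain of doubts is consistent with a total order depends on the length of the cycle. The next definition makes this precise.

**Definition 2 (Ladder).** A *ladder of depth $h$* on a graph $A$ consists of a level $\operatorname{lv}(e)\in\{0,\dots,h\}$ for each pair $e\in A$, and a finite set of *worlds*. Each world $\omega$ has an ordering $\sigma_\omega$ and matrices $\Delta^0_\omega,\dots,\Delta_\omega^h\in\mathcal D_{\sigma_\omega}$. Every pair $e=\{i,j\}\in A$ must satisfy:

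- **(L1)** For each $l\le\operatorname{lv}(e)$, the entry $\Delta^l_\omega(i,j)$ is *common*, meaning that it does not depend on $\omega$.
- **(L2)** In some world $\omega$, the pair $e$ has positive regret under $\Delta_\omega^{\operatorname{lv}(e)}$.

Let $h(A)$ be the least depth of a ladder on $A$, or $\infty$ if there is none. Put $\beta_h=1/(2-2^{-h})$, so that
$$\beta_1=\tfrac23,\quad\beta_2=\tfrac47,\quad\beta_3=\tfrac8{15},\quad\beta_4=\tfrac{16}{31},\quad\beta_\infty=\tfrac12 .$$

**Lemma 3 (Ladders Imply Lower Bounds).** *Let $A$ be a connected graph with at least three arms, offered in every round. There is $c>0$ such that, for all $T\ge2|A|$, some prior on admissible matrices forces $\mathbb E[R_T]\ge c\,T^{\beta_{h(A)}}$ for every algorithm.*

**Theorem 4 (Depth of Cycles).** *The depths of the cycles are:*

| $n$ | $3,4$ | $5,6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|
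| $h(C_n)$ | $\infty$ | $2$ | $1$ | $2$ | $1$ |
| $h(C_n^\circ)$ | $\infty$ | $4$ | $3$ | $3$ | $2$ |

The proofs are in Apps. A and B. They give the lower bounds of Thm. 1: the adversary always offers the hardest cycle of $G$, or a two-edge path if $G$ is a tree, with loops in the case of $\mathfrak R_T^\circ$. The remaining arms are ranked last and lose to every better arm with probability one.

## 4 Cycle-IDS: One Algorithm for All Five Rates

### 4.1 Algorithm: Cycle-IDS

Each arm points to the opponent that looks best under optimistic estimates. The algorithm finds a cycle of these pointers and, if it is short, tightens the estimates on it using the total order. It then plays the pair with the smallest ratio of possible regret to squared confidence width.

**Input:** the horizon $T$, and a bound $m$ on the number of distinct pairs ever offered. The value $m=K(K+1)/2$ is always valid. Let $L=8\log(KT)$.

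**In each round $t$:**

1. **Estimate.** Let $N(e)$ be the number of earlier plays of $e$. Let $\hat\Delta$ be the empirical matrix, with $0$ for unplayed pairs. Set $U(i,i)=0$ and
$$w(e)=\sqrt{\frac{L}{\min\{N(e)+1,\;T/m\}}},\qquad U(i,j)=\min\Big\{\frac12,\ \hat\Delta(i,j)+\frac{w(\{i,j\})}2\Big\}\quad(i\ne j).$$

2. **Prune.** Write $k\rhd i$ if $U(i,j)+U(j,k)<0$ for some $j$, and take the transitive closure. For $i\in S_t$, let $B(i)$ be the set of $\rhd$-maximal elements of $A_t(i)$.

3. **Tighten.** For $i\in S_t$, choose $f(i)\in\arg\max_{k\in B(i)}U(k,i)$. Let $C$ be a periodic orbit of $f$.
   - If $3\le|C|\le8$, consider the admissible matrices $\Delta'$ on the arms of $C$ with $\Delta'\le U$ on both orientations of every edge $\{v,f(v)\}$, $v\in C$. For each $v\in C$, maximize $\Delta'(f(v),v)$ over these matrices.
   - If one of these maxima is below $U(f(v),v)$, lower that entry of $U$ to the maximum and repeat Step 3.

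4. **Play.** Let $\bar g(i)=U(f(i),i)$ and $\bar r(\{i,j\})=(\bar g(i)+\bar g(j))/2$. Play a pair $e\in A_t$ minimizing $\bar r(e)/w(e)^2$.

If $\rhd$ is cyclic, or a program in Step 3 is infeasible, the algorithm plays an arbitrary available pair.

### 4.2 Regret Analysis of Cycle-IDS

**Theorem 5.** *Let $\alpha\in[\frac12,\frac23]$. Suppose that in every round one of the following holds:*

- *every cycle length $n$ of $A_t$ has $\alpha(n)\le\alpha$;*
- *every available arm has its loop, and every cycle length $n$ of $A_t$ has $\alpha^\circ(n)\le\alpha$.*

*Then Cycle-IDS runs in polynomial time and*
$$\mathbb E[R_T]\le32\,(mL)^{1-\alpha}\,T^{\alpha}\,(2+\log T)+1 .$$

The proof is in App. C. This completes the proof of Thm. 1.

**Remark 2 (Optimality in $m$).** Fix $A=C_n$ or $C_n^\circ$, with exponent $\alpha$, and let $m\ge|A|$ and $T\ge2m$. Take $b=\lfloor m/|A|\rfloor$ disjoint copies of $A$ and offer each for $\lfloor T/b\rfloor$ consecutive rounds. Draw their matrices independently from the prior of Lem. 3. Let arms of earlier copies beat arms of later copies with probability one, so that the whole matrix is admissible.

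Earlier copies reveal nothing about later ones. The expected regret is therefore at least $bc\lfloor T/b\rfloor^\alpha=\Omega(m^{1-\alpha}T^\alpha)$. In particular, the minimax regret over all instances with $m$ pairs is $\tilde\Theta(m^{1/3}T^{2/3})$. With guaranteed self-duels it is $\tilde\Theta(m^{3/7}T^{4/7})$.

## 5 Implications: Square-Root Regret in the Motivating Examples

The two applications in [2] are non-repeating arms and duels between different categories. In both, $A_t$ is a complete multipartite graph, and it remains so when arms fall asleep. Such graphs contain long cycles, but never offer them without their chords. This restores the $\sqrt T$ rate.

**Theorem 6.** *Cycle-IDS satisfies $\mathbb E[R_T]\le \gamma\sqrt{mLT}\,(2+\log T)+1$ in the following cases.*

1. *With $\gamma=2$, if each $A_t$ is a complete multipartite graph on $S_t$, or the complete graph on $S_t$ with all loops. The parts may change with $t$.*
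2. *With $\gamma=\kappa K$ and arbitrary $A_t$, if there are utilities $u_i$ and $\kappa\ge1$ such that*
$$u_i-u_j\le\Delta(i,k)-\Delta(j,k)\le\kappa(u_i-u_j)\qquad\text{for all }k\text{, whenever }u_i\ge u_j .$$

The proof is in App. D. Case 1 gives $\tilde O(K\sqrt T)$, compared with the $\tilde O(K^{5/2}\sqrt T)$ stated in [2]. Case 2 covers Plackett–Luce scores with $\theta_{\max}/\theta_{\min}\le b$. There $u_i$ is proportional to $\log\theta_i$, and $\kappa=(1+b)^2/(4b)$.

**Perspectives.** Two questions remain open. **(i)** Our bounds are tight in $m$, but the best dependence on $K$ alone is only located between $K^{1-\alpha}$ and $K^{2(1-\alpha)}$. **(ii)** Thm. 1 lets the adversary remove pairs. If it can only remove arms, the upper bounds still hold, but Thm. 6 shows that they need not be tight. We do not have a graph-theoretic classification for that variant.

# Supplementary Material

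## A Proof of Lemma 3

Let $a=|A|$. We use a standard change of measure at a stopping time.

Consider finitely many admissible matrices with entries in $[-\frac14,\frac14]$, any two of which differ by at most $\delta_e$ on the pair $e$. Let $q_e\ge1$ be integer quotas with
$$\sum_e(q_e-1)<T,\qquad \sum_eq_e\delta_e^2\le\frac1{12a^2}. \tag{2}$$
Stop the first time some pair $e$ has been played $q_e$ times. This happens by round $T$.

For $p,p'\in[\frac14,\frac34]$ we have $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. By the chain rule, the stopped histories under any two of the matrices have relative entropy at most $1/(2a^2)$. By Pinsker's inequality, their total variation distance is at most $1/(2a)$.

Under one fixed matrix, some pair triggers the stop with probability at least $1/a$. That pair therefore reaches its quota with probability at least $1/(2a)$ under *every* matrix. So it suffices to arrange that each pair $e$ has a matrix with $q_e\,r(e)=\Omega(T^{\beta_{h(A)}})$. We then take the uniform prior, as the number of matrices will not depend on $T$.

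**Finite depth.** Take a ladder of depth $h=h(A)$. Put $R=(T/2a)^{\beta_h}\ge1$ and $s_l=R^{-(1-2^{-l})}$, so that $s_{l+1}^2=s_l/R$. Define
$$\Delta_\omega=\frac1{8a^2(h+1)}\sum_{l=0}^hs_l\Delta_\omega^l\in\mathcal D_{\sigma_\omega},\qquad q_e=\big\lceil R/s_{\operatorname{lv}(e)}\big\rceil .$$
Then $q_e\le2R/s_h=T/a$. By (L1), we may take $\delta_e=s_{\operatorname{lv}(e)+1}/(8a^2)$. Hence $q_e\delta_e^2\le1/(32a^4)$, and (2) holds.

By (L2) and (F2), in some world $r(e)\ge c's_{\operatorname{lv}(e)}$, where $c'>0$ depends only on the ladder. Thus $q_e\,r(e)\ge c'R$.

**Infinite depth.** Every pair $e=\{i,j\}$ has an endpoint, say $i$, with another opponent $k\neq j$. Let $\Delta_e(x,y)=(\mathbf 1\{x=k\}-\mathbf 1\{y=k\})/(16a\sqrt T)$. This matrix is admissible, and under it $r(e)\ge1/(32a\sqrt T)$. Condition (2) holds with $q_e=\lceil T/a\rceil$ and $\delta_e=1/(8a\sqrt T)$. ∎

## B Proof of Theorem 4

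Arms are indexed modulo $n$, and $e_v=\{v,v+1\}$.

### B.1 Constructing ladders

Given an ordering, the *span* of a pair is the interval between the ranks of its two arms, where rank $1$ is best. The ordering *fits* a vector $d\in[-4,4]^n$ if:

- $d_v>0$ implies $v+1\succ v$, and $d_v<0$ implies $v\succ v+1$;
- $|d_u|\le|d_v|$ whenever the span of $e_u$ is contained in that of $e_v$.

In that case, define the *completion* of $d$ as follows. For $i\succ j$, let $\Delta(i,j)=-\Delta(j,i)$ be the largest $|d_v|/8$ over edges whose span lies within that of $\{i,j\}$, or $0$ if there is none. These entries grow with the span, so $\Delta$ is admissible for the ordering. Moreover, $\Delta(v+1,v)=d_v/8$.

Let $z_v=d_{v-1}+d_v$ for $C_n$, and $z_v=d_v$ for $C_n^\circ$. Let $d^{(v)}$ be $d$ with $\frac12$ added to coordinate $v$.

**Lemma 7.** *Suppose that $z\ge0$ and $z\ne0$. Suppose also that for each $v$ with $z_v=0$, some ordering fits both $d$ and $d^{(v)}$. Then there is a ladder whose depth is the length of the longest cyclic run of zeros in $z$.*

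*Proof.* Let $\operatorname{lv}(v)$ be the number of consecutive zeros of $z$ starting at $v$. On $C_n$, give $e_{v-1}$ the level $\operatorname{lv}(v)$. On $C_n^\circ$, give each pair the smaller level of its arms.

There is one world for each $v$ with $z_v=0$. It uses the completion of $d^{(v)}$ at level $\operatorname{lv}(v)$, and the completion of $d$ at all other levels. (In every application below, $z$ has a zero.) The only modified edge in this world is $e_v$, whose level is $\operatorname{lv}(v)-1$. This proves (L1).

For every $v$, some world has a positive value of $z_v$ at level $\operatorname{lv}(v)$. On $C_n$, we have $r(e_{v-1})\ge z_v/16$. On $C_n^\circ$, we have $g\ge0$, so every pair containing $v$ has regret at least $z_v/16$. This proves (L2). ∎

We apply the lemma to the following vectors.

| Graph | $d$ | Zeros of $z$ | Depth |
|---|---|---|---|
| $C_5$ | $(1,-1,1,0,0)$ | 2, 3, 5 | 2 |
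| $C_6$ | $(1,-1,1,1,-1,1)$ | 2, 3, 5, 6 | 2 |
| $C_7$ | $(1,0,0,1,-1,2,-1)$ | 1, 3, 5 | 1 |
| $C_8$ | $(0,0,0,1,0,0,0,1)$ | 2, 3, 6, 7 | 2 |
| $C_{10}$ | $(3,-2,2,-1,2,-2,3,-3,4,-3)$ | 1, 3, 6, 8 | 1 |
| $C_5^\circ$ | $(0,0,0,0,1)$ | 1, 2, 3, 4 | 4 |
| $C_7^\circ$ | $(0,0,0,1,0,0,1)$ | 1, 2, 3, 5, 6 | 3 |
| $C_9^\circ$ | $(0,0,1,0,0,1,0,0,1)$ | 1, 2, 4, 5, 7, 8 | 2 |

The required orderings are listed below, best arm first, with X standing for $10$. The last column lets one check the fit directly; "25" denotes the span $[2,5]$. For $C_6$, $C_8$ and $C_9^\circ$, the remaining zeros are handled by rotating the arms by multiples of $3$, $4$ and $3$, respectively.

| Graph | $v$ | Ordering | Spans of $e_1,\dots,e_n$ |
|---|---|---|---|
| $C_5$ | 2, 3 | 4 2 5 3 1 | 25 24 14 13 35 |
| | 5 | 2 1 4 5 3 | 12 15 35 34 24 |
| $C_6$ | 2 | 5 4 2 3 1 6 | 35 34 24 12 16 56 |
| | 3 | 5 4 2 1 6 3 | 34 36 26 12 15 45 |
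| $C_7$ | 1, 5 | 2 7 5 3 1 6 4 | 15 14 47 37 36 26 25 |
| | 3 | 7 5 4 3 2 1 6 | 56 45 34 23 27 17 16 |
| $C_8$ | 2 | 5 3 6 4 1 2 7 8 | 56 26 24 14 13 37 78 58 |
| | 3 | 5 6 4 1 7 2 3 8 | 46 67 37 13 12 25 58 48 |
| $C_{10}$ | 1, 8 | 2 X 8 6 4 5 3 1 9 7 | 18 17 57 56 46 4X 3X 39 29 28 |
| | 3, 6 | X 8 6 4 2 7 5 3 1 9 | 59 58 48 47 37 36 26 2X 1X 19 |
| $C_5^\circ$ | 1 | 2 3 1 4 5 | 13 12 24 45 35 |
| | 2 | 3 1 4 2 5 | 24 14 13 35 25 |
| | 3 | 1 4 2 5 3 | 13 35 25 24 14 |
| | 4 | 1 2 5 3 4 | 12 24 45 35 13 |
| $C_7^\circ$ | 1 | 2 5 3 1 6 4 7 | 14 13 36 26 25 57 47 |
| | 2 | 5 3 1 6 4 2 7 | 36 26 25 15 14 47 37 |
| | 3 | 5 1 6 4 2 7 3 | 25 57 47 14 13 36 26 |
| | 5 | 1 6 2 7 5 3 4 | 13 36 67 57 25 24 14 |
| | 6 | 1 2 7 5 3 6 4 | 12 25 57 47 46 36 13 |
| $C_9^\circ$ | 1 | 4 2 7 5 3 1 8 6 9 | 26 25 15 14 48 38 37 79 69 |
| | 2 | 4 7 5 3 1 8 6 2 9 | 58 48 14 13 37 27 26 69 59 |

**Longer cycles without loops.** For $C_7$ and $C_{10}$, let $D=d_u$ be the largest coordinate. All other coordinates, including the raised ones, have absolute value at most $D-\frac12$.

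Replace $e_u$ by a path $x_0,y_0,x_1,y_1,\dots,x_p,y_p$, with $x_0=u$ and $y_p=u+1$. Give its edges the values $D,-(D-\frac12),D,\dots,D$. In each ordering, replace $u$ by the block $x_p\succ\dots\succ x_0$, and $u+1$ by the block $y_p\succ\dots\succ y_0$.

No new span lies within an old one, because the span of $e_u$ did not. No span of value $D$ lies within another new span. So the orderings still fit, and $z$ has no new zeros. This gives depth $1$ for $n=7$ and all $n\ge9$.

**Longer cycles with loops.** In each of the three looped ladders, arm $1$ has the top level $h$, and only loops have level $h$. Replace arm $1$ by a path of copies, the last of which is adjacent to arm $2$. Rank the copies consecutively, each above the previous one. Give level $h$ to their loops and to the edges between them.

Below level $h$, duplicate the row and column of arm $1$. At level $h$, set every entry with $i\succ j$ to $\frac12$. The entries between copies are common. Each arm of level $h$ is ranked below its successor in some world, so (L2) holds. Thus the same depth is attained on all longer looped cycles.

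### B.2 Ruling out shallower ladders

Fix a ladder of depth $h$. We attach to each arm $v$ a level $\operatorname{lv}(v)$ and a world $\omega_v$.

*Without loops.* Lower the level of each edge to the first $l$ at which it has positive regret in some world. This preserves (L1). By (1), the edge can be written $\{u,v\}$ so that the adjacent edge $\{v,k\}$ has $\Delta^l_\omega(k,v)>\Delta^l_\omega(u,v)$ in that world. Let the first edge point to the second.

Two edges cannot point to each other. Indeed, at the smaller of their levels both entries are common, so by (F1) all worlds order $u$ and $k$ alike. After a reflection, $e_{v-1}$ therefore points to $e_v$ for all $v$. Let $\operatorname{lv}(v)$ be the level of $e_{v-1}$, and let $\omega_v$ be the witnessing world.

*With loops.* Let $\operatorname{lv}(v)$ be the first level at which $g(v)>0$ in some world $\omega_v$. It exists by (L2) for the loop at $v$. Let $v$ point to a neighbor that beats it there. By (L1) and (L2), the entries of an edge are common up to the smaller level of its arms. As before, two arms cannot point to each other, so we may assume that $v$ points to $v+1$.

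In both cases, call $v$ *firm* if $\operatorname{lv}(v+1)\ge\operatorname{lv}(v)$, and *soft* otherwise. An arm of minimal level is firm, and $p$ consecutive soft arms force $h\ge p$. If $v$ is firm, its witnessing inequality involves only common entries, so it holds in every world. We claim:

- **(a)** With loops, if $v$ is soft, then $\Delta^l_\omega(v,v+1)=0$ for all $\omega$ and all $l\le\operatorname{lv}(v+1)$.
- **(b)** In $\omega_v$ we have $v+1\succ v-1$, and with loops also $v+1\succ v$. If $v$ is firm, this holds in every world.
- **(c)** With loops, if $v$ is firm and some world has $x\succeq v+1$ and $v\succeq x+1$, then $\operatorname{lv}(x+1)<\operatorname{lv}(v)$.

For (a), the entry $\Delta^l(v+1,v)$ is common. It is nonpositive because $l<\operatorname{lv}(v)$, and nonnegative because $v+1\succ v$ in $\omega_v$.

Claim (b) is immediate from (F1), except for $v+1\succ v-1$ with loops. If $v-1$ is firm, then $v+1\succ v\succ v-1$. Otherwise (a) gives $\Delta^{\operatorname{lv}(v)}(v-1,v)=0<\Delta^{\operatorname{lv}(v)}(v+1,v)$, and (F1) applies.

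For (c), that world has $x\succ x+1$, so $x$ is soft. It also has $\Delta^{\operatorname{lv}(v)}(x,x+1)\ge\Delta^{\operatorname{lv}(v)}(v+1,v)>0$. Now apply (a).

**No ladder on $C_4$, $C_4^\circ$ or $C_3^\circ$.** A firm arm $v$ gives $v+1\succ v-1$ in every world. By (b), the world $\omega_{v-2}$ has the opposite relation.

**No ladder on $C_3$.** Let arm $3$ have the minimal level $l$. Then $1\succ2$ in every world, and all entries at level $l$ are common. By (b), arm $3$ is last in $\omega_1$ and first in $\omega_2$. So $\Delta^l(1,3)=\Delta^l(2,3)=0$, contradicting its witnessing inequality.

**Longer cycles without loops.** Each orbit of the map $v\mapsto v+2$ contains at least two soft arms. Otherwise (b) would give a cyclic chain of preferences in a single world. In particular, $h\ge1$. Suppose $h=1$, so that no two soft arms are adjacent.

If $n$ is even, there are at least four soft arms, and both parities occur. The gaps between consecutive soft arms are at least $2$, and at least two gaps are odd. Hence $n\ge10$.

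If $n=5$, we may assume that the soft arms are $1$ and $3$. Then $\operatorname{lv}(2)=0$, and $5\succ3\succ1\succ4$ in every world. Arm $2$ is first in $\omega_1$ and last in $\omega_3$. So $\Delta^0(1,2)=\Delta^0(3,2)=0$, contradicting its witnessing inequality. Hence $h\ge2$ for $n=5,6,8$.

**Every $C_n^\circ$ needs $h\ge2$.** If $x$ is the best arm of some world, then $x$ and $x+1$ are both soft, by (b).

**$C_5^\circ$ and $C_6^\circ$ need $h\ge4$.** If $v$ and $v+2$ are firm, then $v+3\succ v+1\succ v-1$ in every world. For $n=5$ and $n=6$, this contradicts (b) in $\omega_{v-2}$.

Let $n=5$. If $v$ and $v+1$ are firm, then $v+2\succ v+1\succ v-1$, which again contradicts (b) in $\omega_{v-2}$. So only one arm is firm.

Let $n=6$, and suppose two opposite arms are firm, say $3$ and $6$. Every other arm is at distance $2$ from one of them, and so is soft. In $\omega_2$ we have $3\succ1\succ5$. Claim (c) with $v=3$ and $x=4$ gives $\operatorname{lv}(6)<\operatorname{lv}(5)<\operatorname{lv}(3)$. By symmetry $\operatorname{lv}(3)<\operatorname{lv}(6)$, a contradiction. So any two firm arms are adjacent.

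In both cases there are four consecutive soft arms.

**$C_7^\circ$ and $C_8^\circ$ need $h\ge3$.** Suppose $h=2$ and $n\ge7$. Rotate so that $1$ and $2$ are soft. Then arms $1,2,3$ have levels $2,1,0$, so arms $3$ and $n$ are firm. Work in $\omega_2$. There $4\succ3\succ1$, and both $n-1$ and $n$ are ranked below $1$.

Let $x$ be the largest index in $\{4,\dots,n-2\}$ with $x\succeq4$. Since $\operatorname{lv}(3)=0$, claim (c) forces $x+1\succ3$. Hence $x+1\le n-2$.

By the choice of $x$, both $x+1$ and $x+2$ are ranked below $x$. By (b), arms $x$ and $x+1$ are soft, so $x+2$ has level $0$ and is firm. Thus $x+3\succ x+1\succ3$, which excludes $x+3\in\{n-1,n\}$. Therefore $n\ge x+5\ge9$. ∎

## C Proof of Theorem 5

### C.1 From confidence intervals to ladders

The next lemma is a converse to Lem. 3. If all pairs may have large regret relative to their widths, then collapsing the confidence intervals produces a shallow ladder.

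**Lemma 8.** *Let $H$ be a graph with at most $8$ non-loop edges. Suppose each pair $e$ of $H$ has a width $w(e)\ge\rho^{-1/2}$ and an admissible matrix $\Delta_e$, such that:*

- *on each edge $e'$, the entries of all these matrices lie in one interval of length at most $w(e')$;*
- *the regret $r_e$ of $e$ under $\Delta_e$, computed in $H$, is at least $\mu\,w(e)^2$, where $\mu>0$.*

*Then $\mu\le16\rho^{\beta_{h(H)}}$.*

*Proof.* Fix a finite $h\le h(H)$. Put $s_l=(256/\mu)^{1-2^{-l}}$, so that $s_0=1$ and $s_{l+1}=16\sqrt{s_l/\mu}$.

Suppose that $r_e>s_h$ for every $e$. Then $s_h<1$, so the sequence $(s_l)$ decreases. Define $\operatorname{lv}(e)\in\{0,\dots,h-1\}$ by $s_{\operatorname{lv}(e)+1}<r_e\le s_{\operatorname{lv}(e)}$.

An edge of level at least $l$ has width at most $\sqrt{s_l/\mu}$. Let $J_l$ be the union of the intervals of these edges and of their reflections about $0$. Its measure is at most $s_{l+1}$. The map
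$$\phi_l(x)=\int_0^x\mathbf 1\{y\notin J_l\}\,dy$$
is odd and nondecreasing, and $|\phi_l(x)|\le|x|$.

Take one world for each pair $e$, with matrices $\Delta_e^l=\phi_l(\Delta_e)$. By (F3), they share the ordering of $\Delta_e$. Condition (L1) holds because $\phi_l$ is constant on each of the chosen intervals, and diagonal entries are zero.

The map $\phi_l$ reduces each of the two differences in (1) by at most $s_{l+1}$. So at $l=\operatorname{lv}(e)$, the regret of $e$ under $\Delta_e^l$ is at least $r_e-s_{l+1}>0$, which is (L2). We have built a ladder of depth $h-1$, a contradiction.

Hence $\mu/\rho\le r_e\le s_h$ for some $e$. Rearranging gives $\mu\le256^{1-\beta_h}\rho^{\beta_h}\le16\rho^{\beta_h}$. Take $h=h(H)$, or let $h\to\infty$. ∎

### C.2 Running time

Each maximum in Step 3 is the best value of at most $8!$ linear programs of bounded size. Let $V$ consist of $0$, $\pm\frac12$, and plus or minus the entries of $U$ from Step 1. We show by induction that every maximum lies in $V$.

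Suppose a feasible value lies strictly between consecutive points $x<y$ of $V$. Map $(x,y)$ to $y$ and $(-y,-x)$ to $-y$, and fix all other points. By (F3), this preserves feasibility, and it increases the value.

Each repetition therefore lowers one of $K^2$ entries within a set of size $O(K^2)$. So Step 3 repeats $O(K^4)$ times.

### C.3 Regret

The bound is trivial if $T<mL$, so let $\rho=T/(mL)\ge1$. Every width satisfies $w(e)^2\ge1/\rho$.

For a pair with a given number $N\ge1$ of plays, Hoeffding's inequality gives $|\hat\Delta-\Delta|\le w/2$ except with probability $2e^{-L/4}$. For $N=0$ this always holds. By a union bound, with probability at least $1-1/T$, in all rounds,
$$\Delta(i,j)\le U(i,j)\le\Delta(i,j)+w(\{i,j\}),\qquad U(i,j)+U(j,i)\le w(\{i,j\}). \tag{3}$$
The complement contributes less than $1$ to the expected regret, so assume (3).

If $U(i,j)+U(j,k)<0$, then $\Delta(i,j)<\Delta(k,j)$. By (F1), $k\rhd i$ implies $k\succ i$, so $B(i)$ contains the best opponent of $i$. The true matrix is feasible in Step 3, so tightening preserves (3). Hence $g\le\bar g$ and $r\le\bar r\le\frac12$.

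Let $\lambda_t$ be the minimal ratio in Step 4, and $w_t$ the width of the played pair. Since $w(e)^2\le L/(N(e)+1)+Lm/T$,
$$R_T\le\max_t\lambda_t\cdot\sum_tw_t^2\le\max_t\lambda_t\cdot mL\,(2+\log T). \tag{4}$$
It remains to prove $\lambda\le32\rho^\alpha$ in each round, where we may assume $\lambda=\lambda_t>0$. We will repeatedly use
$$\bar r(e)\le\gamma\,w(e)\ \text{ for some }e\in A_t\quad\Longrightarrow\quad\lambda\le\gamma\sqrt\rho. \tag{5}$$

**Every graph satisfies $\lambda\le\rho^{2/3}$.** All available pairs have $\lambda w^2\le\bar r\le1$, so $w\le\lambda^{-1/2}$. Hence $\bar g\le g+\lambda^{-1/2}$. A pair with zero regret then gives $\lambda/\rho\le\lambda^{-1/2}$.

**With all loops, $\lambda\le\rho^{4/7}$.** Let $x$ be the best available arm, $k=f(x)$ and $e=\{x,k\}$. Then
$$\bar g(x)\le w(e)-\Delta(x,k),\qquad \bar g(k)\le g(k)+\lambda^{-1/2}=\Delta(x,k)+\lambda^{-1/2}.$$
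So $\bar r(e)\le\lambda^{-1/2}$, which improves the width bound to $w(e)\le\lambda^{-3/4}$. Since $\Delta(x,k)\ge0$, the loop at $x$ gives $\lambda/\rho\le\bar g(x)\le\lambda^{-3/4}$.

Now let $C$ be the final orbit in Step 3, and let $n=|C|$. If $n\ge9$, then $A_t$ contains a cycle of length $n$, and the two bounds above suffice. If $n\le2$, the pair $\{v,f(v)\}$ with $v\in C$ has $\bar r\le w/2$ by (3), and (5) applies.

**Orbits with $3\le n\le8$.** Label $C$ so that $f(v)=v+1$. Let $H=C_n^\circ$ if all available arms have loops, and $H=C_n$ otherwise.

Since Step 3 stopped, each $v$ has a feasible matrix $\Delta_v$ with $\Delta_v(v+1,v)=U(v+1,v)=\bar g(v)$. On each edge $\{i,j\}$ of $H$, all these matrices have entries in $[-U(j,i),U(i,j)]$, which has length at most $w(\{i,j\})$.

Under $\Delta_v$, the regret of $e_{v-1}$ in $H$ is at least
$$\frac{\Delta_v(v,v-1)+\Delta_v(v+1,v)}2\ge\bar r(e_{v-1})-\frac{w(e_{v-1})}2 .$$
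The loop at $v$, if present, has regret at least $\bar g(v)=\bar r(\{v,v\})$.

By (5), we may assume $\bar r>w$ on all pairs of $H$. Each of these regrets is then at least $\bar r/2\ge(\lambda/2)w^2$. Lem. 8 and Thm. 4 give $\lambda\le32\rho^{\beta_{h(H)}}\le32\rho^\alpha$. ∎

## D Proof of Theorem 6

By (4) and (5), it suffices to find an available pair with $\bar r\le\gamma w$ in each round, on the event (3).

**Case 1.** Tightening only lowers $\bar r$, so we work with $U$ from Step 1. By the definition of $\rhd$,
$$\text{unless }k\rhd i,\qquad U(i,j)+U(j,k)\ge0\ \text{ for all }j,\quad\text{and so}\quad U(i,k)\ge0. \tag{6}$$
Let $M$ be the set of $\rhd$-maximal arms of $S_t$.

*Suppose the graph is multipartite and $M$ lies in one part $X$.* Let $M'$ be the set of maximal elements of $S_t\setminus X$. Then $B(i)=M'$ for $i\in M$, and $B(j)=M$ for $j\in M'$.

Take $(i,j)\in M\times M'$ of largest width $w$. For $k\in M$, (3) and (6) give $U(k,j)\le w-U(j,k)\le w+U(i,j)$. So $\bar g(j)\le w+U(i,j)$. Symmetrically, $\bar g(i)\le w+U(j,i)$. Thus $\bar r(\{i,j\})\le3w/2$.

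*Otherwise,* let $Y=\bigcup_{i\in S_t}B(i)$, which contains $M$. Let $w$ be the largest width of an available pair within $Y$. We show that $U(x,y)\le2w$ for every such pair $\{x,y\}$. This gives $\bar g\le2w$ on $Y$, so the widest pair has $\bar r\le2w$.

Unless $x\rhd y$, (3) and (6) give $U(x,y)\le w$. This settles the complete graph with loops, where $Y=M$.

In the multipartite case, suppose $x\rhd y$. We have $y\in B(i)$ for some $i$, so $x\notin A_t(i)$. Thus $x$ and $i$ lie in the same part, and $y\in B(x)$. Pick $y'\in M$ outside that part. Neither $y'\rhd y$ nor $x\rhd y'$ holds, so
$$U(x,y)\le w-U(y,x)\le w+U(x,y')\le2w .$$

**Case 2.** Let $C$ be the final orbit, labeled so that $f(v)=v+1$. Orbits of length $n\le2$ were handled in App. C.3, so let $n\ge3$. Let $w$ be the largest width of an edge of $C$, and put $\delta_v=\Delta(v+1,v)-\Delta(v-1,v)$.

Since $\Delta(v+1,v)\ge\bar g(v)-w\ge g(v)-w$, we have $\delta_v\ge-w$. Hence $u_{v+1}-u_{v-1}\ge-w$ for every $v$. These $n$ differences sum to zero, so each is at most $(n-1)w$. Therefore $\delta_v\le\kappa(n-1)w$.

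If $e_{v-1}$ is the widest edge, then $\bar r(e_{v-1})\le\delta_v/2+w\le\kappa Kw$. ∎
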